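# A short convergence proof for the stochastic gradient design of random rough surfaces in solar cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Li, Bao, Cao and Lin for the stochastic gradient design of randomly textured solar cells. The setting is theirs: the surfaces have finitely many bounded random coefficients, the step sizes satisfy the Robbins–Monro conditions, and the iterates remain in a compact box on which the scattering model is well defined. One change of variables shows that the reflectivity is jointly smooth in the sample and the design, so compactness supplies every bound that is needed. Two telescoping sums then show that the gradient of the mean reflectivity tends to zero in mean square, and also almost surely. The proof uses no shape derivative formula, adjoint state, martingale convergence theorem or auxiliary lemma on sequences. The adjoint formulas used to implement the method are derived separately from the same change of variables.

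**AMS subject classifications:** 35J05, 49M41, 49Q10, 65C05

**Key words:** Optimal design, random rough surface, Helmholtz equation, stochastic gradient descent.

## 1 Introduction

A thin-film solar cell absorbs more light when the interfaces between its layers are rough. Fabrication controls only the statistics of the roughness, so the design problem is to minimize the mean reflectivity $Q(\boldsymbol\alpha)$ over the statistical parameters $\boldsymbol\alpha$. Li, Bao, Cao and Lin [11] solve this problem by mini-batch stochastic gradient descent. Their main theorem [11, Theorem 4.1] states that
$$E\big[\|D_{\boldsymbol\alpha}Q(\boldsymbol\alpha^{(n)})\|^2\big]\to0$$
for uniformly distributed surface coefficients, Robbins–Monro step sizes and iterates confined to a compact box.

The proof in [11] starts from adjoint formulas for the gradient, obtained by separate arguments for the bottom boundary and the interfaces. It then estimates moments of the surface derivatives, the state, the adjoint states and their normal traces. A Hessian bound is asserted by analogy. The last step quotes a lemma on sequences from Li and Orabona [13], which goes back to Alber, Iusem and Solodov [1].

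General convergence theorems for stochastic gradients take the smoothness of the objective as a hypothesis. To show that the whole sequence of gradients tends to zero, they use the lemma just mentioned [13], study excursions between two levels [3, 12], or make a second Taylor expansion, of the squared gradient norm [4, 8]. In the shape optimization setting of [8], this expansion is combined with two martingale convergence theorems. Several of these results allow unbounded noise, which does not occur here.

In this note we shorten both halves of the argument.

- We write the field as $A_p^{-1}g$, where the operator $A_p$ depends smoothly on the pair $p$ of sample and design. Since $p$ ranges over a compact set, all derivatives of the reflectivity are bounded. This replaces the shape calculus and the moment estimates, and it proves the Hessian bound.
- We show by one inequality that $\|D_{\boldsymbol\alpha}Q(\boldsymbol\alpha^{(n)})\|^4$ has summable increments along almost every path. This replaces the lemma on sequences.

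Both devices have a history. Transport to a fixed domain is classical in shape optimization [14]. For the dependence of grating solutions on the profile, see Bruno and Reitich [5] and Kirsch [9]; for the transport of random gratings, see Bao, Lin and Xu [2]. The descent estimate is standard, and we use it pathwise as in [13]. Raising the gradient to a higher power is a discrete version of a device associated with Barbălat's lemma; see Tao [15] and Farkas and Wegner [7]. Our contribution is the resulting short and complete proof. It relies only on textbook facts [6]: the trace, Lax–Milgram and Rellich theorems, and the Fredholm alternative.

Section 2 describes the model, Section 3 treats the reflectivity, and Section 4 proves convergence. At a fixed wavelength and angle, which is the case argued in [11], the entire proof consists of Sections 3.1 and 4.2.

## 2 Mathematical formulation of the design problems

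### 2.1 The scattering problem

Let $f_1<\dots<f_\ell$ be smooth $\Lambda$-periodic functions with graphs $\Gamma_1,\dots,\Gamma_\ell$, and let $b>\max f_\ell$. The graphs divide
$$D=\{x:\ 0<x_1<\Lambda,\ f_1(x_1)<x_2<b\}$$
into layers, with $D_j$ lying just above $\Gamma_j$. The permittivity $\varepsilon$ equals a complex constant $\varepsilon_j$ in $D_j$, and $\varepsilon_\ell>0$.

The incident wave is $e^{i(\tau x_1-\rho x_2)}$, where $k_\ell=k_0\sqrt{\varepsilon_\ell}>0$, $\tau=k_\ell\sin\theta$, $\rho=k_\ell\cos\theta$ and $|\theta|<\pi/2$. For $m\in\mathbb Z$ put
$$\kappa_m=\tau+\frac{2\pi m}{\Lambda},\qquad \eta_m=\sqrt{k_\ell^2-\kappa_m^2},\qquad \hat v_m=\frac1\Lambda\int_0^\Lambda v(x_1,b)e^{-i\kappa_mx_1}\,dx_1,$$
with $\operatorname{Re}\eta_m\ge0$ and $\operatorname{Im}\eta_m\ge0$.

Let $H$ be the space of $v\in H^1(D)$ that vanish on $\Gamma_1$ and satisfy $v(\Lambda,\cdot)=e^{i\tau\Lambda}v(0,\cdot)$. In weak form [11, (3.3)], the total field $u\in H$ solves
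$$a(u,v)=g(v)\qquad\text{for all }v\in H,\tag{2.1}$$
where
$$a(u,v)=\int_D\big(\nabla u\cdot\nabla\bar v-k_0^2\varepsilon u\bar v\big)\,dx-i\Lambda\sum_m\eta_m\hat u_m\overline{\hat v_m},\qquad g(v)=-2i\rho\Lambda e^{-i\rho b}\,\overline{\hat v_0}.$$
Both are bounded, by the trace inequality $\sum_m(1+|m|)|\hat v_m|^2\le C\|v\|_{H^1}^2$. The reflectivity is the finite sum
$$R=\sum_m\frac{\operatorname{Re}\eta_m}{\rho}\,|r_m|^2,\qquad r_m=\hat u_m-\delta_{m0}e^{-i\rho b}.\tag{2.2}$$

### 2.2 The random surfaces

The $j$th surface has parameters $\alpha_j=(\alpha_j^{(1)},\alpha_j^{(2)})$, its amplitude and correlation length. Its profile is the truncated Karhunen–Loève expansion
$$f_j=f_j^a+\alpha_j^{(1)}\Bigg[\sqrt{\frac{\bar\lambda_0}{\Lambda}}\,\xi_{j0}+\sum_{q=1}^{P_0}\sqrt{\frac{2\bar\lambda_q}{\Lambda}}\Big(\xi_{jq}^s\sin\frac{2\pi qx_1}{\Lambda}+\xi_{jq}^c\cos\frac{2\pi qx_1}{\Lambda}\Big)\Bigg].\tag{2.3}$$
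Here $f_j^a$ is a constant, and $\bar\lambda_q=\bar\lambda_q(\sigma)$, evaluated at $\sigma=\alpha_j^{(2)}$, is $\Lambda/2$ times the $q$th Fourier cosine coefficient of $e^{-x_1^2/\sigma^2}$. It is smooth in $\sigma>0$, whether the Gaussian is restricted to one period or periodized. In the latter case it equals $\sqrt\pi\,\sigma e^{-(\pi q\sigma/\Lambda)^2}>0$.

The sample $\zeta$ is the vector of all the coefficients $\xi$. It takes values in $\Xi=[-\frac12,\frac12]^N$. In [11, Theorem 4.1] the coefficients are uniform; we allow any law on $\Xi$.

### 2.3 The design problems

Fix $\beta_1>0$ and $0<\beta_2\le\Lambda$. The design $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_\ell)$ ranges over
$$U=\big([0,\beta_1]\times[\beta_2,\Lambda]\big)^\ell.$$
Set $K=\Xi\times U$, and take $b$ above all profiles with parameters in $K$. Throughout, we assume that the model is well defined on $K$:

**(A)** *At each point of $K$, the numbers $\bar\lambda_q$ in (2.3) are positive, $f_1<\dots<f_\ell$, and (2.1) has exactly one solution.*

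These conditions are implicit in [11]. There, (4.4) divides by $\sqrt{\bar\lambda_q}$, (2.1) defines the layers by ordered profiles, and (4.6) and (4.12) use the solution on all of $\Xi$ and $U$. Remark 3.3 shows that unique solvability is automatic for an absorbing cell.

Problem (I) is to minimize
$$Q(\boldsymbol\alpha)=E[R(\zeta;\boldsymbol\alpha)].$$
In Problems (II) and (III), $R$ is replaced by its integral over a compact interval $I$ of wavelengths or of incident angles, respectively. For these problems we assume that (A) holds at each point of $I$ and that the $\varepsilon_j$ are continuous on $I$.

## 3 The smoothness and the gradient of the reflectivity

In this section the wavelength and the angle are fixed.

**Theorem 3.1.** *Under (A), $R$ is a $C^\infty$ function of $p=(\zeta,\boldsymbol\alpha)$ on a neighborhood of $K$.*

The convergence proof needs only this theorem. For completeness we also derive the formulas by which the gradient is evaluated in practice; compare [11, Theorem 3.1]. Let $\nu$ be the upward unit normal on $\Gamma_j$, and define the adjoint state $u_m^*\in H$ by
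$$a(v,u_m^*)=\Lambda\hat v_m\qquad\text{for all }v\in H.$$

**Theorem 3.2.** *Under (A), at each point of $K$,*
$$D_{\alpha_j}R=\frac2\Lambda\sum_m\frac{\operatorname{Re}\eta_m}{\rho}\operatorname{Re}\Big[\,\overline{r_m}\int_0^\Lambda w_{jm}\,D_{\alpha_j}f_j\,dx_1\Big],\tag{3.1}$$
*where the densities, evaluated on $\Gamma_j$, are*
$$w_{1m}=-\partial_\nu u\,\partial_\nu\overline{u_m^*},\qquad w_{jm}=k_0^2(\varepsilon_{j-1}-\varepsilon_j)\,u\,\overline{u_m^*}\quad(j\ge2).$$

### 3.1 Proof of Theorem 3.1

Fix $p_0\in K$. Let $f_j,D,H,\varepsilon,a$ refer to $p_0$, and let $f_j^p$ be the profiles at a nearby point $p$. Let $d>0$ be the minimum of the gaps $f_{j+1}-f_j$ and $b-f_\ell$. Choose a real $\chi\in C_c^\infty(-d,d)$ with $\chi(0)=1$, and set
$$s(p,x)=\sum_{j=1}^\ell\chi\big(x_2-f_j(x_1)\big)\,\big(f_j^p(x_1)-f_j(x_1)\big).$$
By (2.3) and (A), $s$ is smooth in $(p,x)$. It is periodic in $x_1$, and it vanishes for $p=p_0$ and near $x_2=b$.

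For $p$ near $p_0$ we therefore have $J:=1+\partial_2s>0$. The map $x\mapsto(x_1,x_2+s)$ is then a diffeomorphism that carries each layer at $p_0$ onto the corresponding layer at $p$. Composition with it leaves the coefficients $\hat v_m$ unchanged. Thus the transported field $u_p\in H$ solves $a_p(u_p,\cdot)=g$, where
$$a_p(u,v)=\int_D\big(B\nabla u\cdot\nabla\bar v-k_0^2\varepsilon J u\bar v\big)\,dx-i\Lambda\sum_m\eta_m\hat u_m\overline{\hat v_m},\tag{3.2}$$
$$B=\begin{pmatrix}J&-\partial_1s\\-\partial_1s&\big(1+(\partial_1s)^2\big)/J\end{pmatrix}.$$
Only $B$ and $J$ depend on $p$, and they are smooth in $(p,x)$ for $x\in\overline D$. Hence the operator $A_p:u\mapsto a_p(u,\cdot)$, from $H$ to its antidual, is $C^\infty$ in $p$ in the operator norm.

Since $\operatorname{Im}\eta_m\ge0$,
$$\operatorname{Re}a(v,v)\ge\|v\|_{H^1}^2-C\|v\|_{L^2}^2.$$
By the Lax–Milgram and Rellich theorems, $A_{p_0}$ is an invertible operator plus a compact one. It is injective by (A), so it is invertible by the Fredholm alternative.

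The invertible operators form an open set on which inversion is smooth. Therefore $u_p=A_p^{-1}g$ is smooth near $p_0$, and by (2.2) so is $R$. $\square$

**Remark 3.3.** Unique solvability holds whenever all $\operatorname{Im}\varepsilon_j\ge0$ and at least one is positive. Indeed, if $a(v,\cdot)=0$, then
$$0=-\operatorname{Im}a(v,v)\ge k_0^2\int_D\operatorname{Im}\varepsilon\,|v|^2\,dx,$$
so $v$ vanishes in one layer. On the region formed by this layer, an adjacent layer $D_j$ and their interface, $v$ solves the constant coefficient equation $\Delta v+k_0^2\varepsilon_jv=0$. It is real analytic there, so it also vanishes in $D_j$. Repeating this gives $v=0$. Existence follows from the Fredholm alternative, as above.

### 3.2 Proof of Theorem 3.2

Keep the notation of Section 3.1. The adjoint states exist because $A_{p_0}$ is invertible. Let a dot denote the derivative at $p_0$ with respect to one component of $\boldsymbol\alpha$, and put $V=\dot s$ and $z=\overline{u_m^*}$. Differentiating $a_p(u_p,u_m^*)=g(u_m^*)$, with $u_m^*$ held fixed, gives
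$$\Lambda\dot r_m=a(\dot u,u_m^*)=-\dot a(u,u_m^*)=\int_D\nabla V\cdot S\,dx,$$
where, by (3.2),
$$S=\big(\partial_1u\,\partial_2z+\partial_2u\,\partial_1z,\ \ \partial_2u\,\partial_2z-\partial_1u\,\partial_1z+k_0^2\varepsilon uz\big).$$

Both $u$ and $z$ solve $\Delta v=-k_0^2\varepsilon v\in L^2$ and vanish on the smooth curve $\Gamma_1$. By interior and Dirichlet boundary regularity [6, §6.3], they are $H^2$ up to $\Gamma_1$, away from $x_2=b$. Within each layer,
$$\nabla\cdot S=(\Delta u+k_0^2\varepsilon u)\,\partial_2z+(\Delta z+k_0^2\varepsilon z)\,\partial_2u=0.$$

Apply the divergence theorem to $VS$ in each layer. This field is periodic and vanishes near $x_2=b$, so only the curves $\Gamma_j$ contribute. On $\Gamma_j$ we have $V=\dot f_j$, and $\nu_2$ times arc length is $dx_1$. For $j\ge2$, only the term $k_0^2\varepsilon uz$ of $S$ jumps across $\Gamma_j$. On $\Gamma_1$, the outward normal is $-\nu$ and the gradients of $u$ and $z$ are normal, so $S\cdot\nu=\nu_2\,\partial_\nu u\,\partial_\nu z$. Hence
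$$\Lambda\dot r_m=\sum_{j=1}^\ell\int_0^\Lambda w_{jm}\dot f_j\,dx_1.\tag{3.3}$$
Differentiating (2.2) now gives (3.1). $\square$

**Remark 3.4.** The formulas printed in [11, (3.1a)–(3.1b)] differ from (3.1) in three respects. They have the opposite sign, the first has an extra factor $\nu_2$, and their phase in $r_0$ is the one for normal incidence. As a check on the sign of $w_{1m}$, take $\ell=1$, $\theta=0$, $f_1\equiv t$ and $k=k_\ell$. Then $u=e^{-ikx_2}-e^{ik(x_2-2t)}$ and $\overline{u_0^*}=u/(-2ike^{-ikb})$. At $t=0$, both sides of (3.3) with $m=0$ equal $2ik\Lambda e^{ikb}$. The convergence theorem, here as in [11], concerns the iteration with the true gradient $D_{\boldsymbol\alpha}R$.

## 4 The stochastic gradient descent method

### 4.1 The algorithm

Fix an initial design $\boldsymbol\alpha^{(1)}$, a batch size $M_0\ge1$ and deterministic step sizes $h_n>0$. At step $n$, draw samples $\zeta_{n,1},\dots,\zeta_{n,M_0}$ with the law of $\zeta$, independently of the past, and set
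$$\boldsymbol\alpha^{(n+1)}=\boldsymbol\alpha^{(n)}-h_nG_n,\qquad G_n=\frac1{M_0}\sum_{\mu=1}^{M_0}D_{\boldsymbol\alpha}R(\zeta_{n,\mu};\boldsymbol\alpha^{(n)}).\tag{4.1}$$
This is the iteration of [11, Algorithm 1].

### 4.2 Convergence of the algorithm

**Theorem 4.1.** *Consider any of Problems (I)–(III), under the assumptions of Section 2.3. Suppose that*

1. *$\sum_nh_n=\infty$ and $\sum_nh_n^2<\infty$;*
2. *almost surely, all the iterates $\boldsymbol\alpha^{(n)}$ lie in $U$.*

*Then $E\big[\|D_{\boldsymbol\alpha}Q(\boldsymbol\alpha^{(n)})\|^2\big]\to0$. Moreover, $D_{\boldsymbol\alpha}Q(\boldsymbol\alpha^{(n)})\to0$ almost surely.*

*Proof for Problem (I).* By Theorem 3.1, one constant $C$ bounds $\|D_{\boldsymbol\alpha}R\|$ and $\|D^2_{\boldsymbol\alpha}R\|$ on the compact set $K$, and we may differentiate under the expectation. Thus $C$ also bounds $\|G_n\|$, as well as $\|D_{\boldsymbol\alpha}Q\|$ and $\|D^2_{\boldsymbol\alpha}Q\|$ on the convex set $U$. Given the past, $G_n$ has mean $D_{\boldsymbol\alpha}Q(\boldsymbol\alpha^{(n)})$.

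Put $X_n=\|D_{\boldsymbol\alpha}Q(\boldsymbol\alpha^{(n)})\|^2$. Taylor's formula gives
$$E[Q(\boldsymbol\alpha^{(n+1)})]\le E[Q(\boldsymbol\alpha^{(n)})]-h_nE[X_n]+\tfrac12C^3h_n^2.$$
Summing and using $Q\ge0$, we get $E\big[\sum_nh_nX_n\big]<\infty$. Therefore
$$\sum_nh_nX_n<\infty\qquad\text{almost surely}.\tag{4.2}$$

The $n$th step has length at most $Ch_n$, so $|X_{n+1}-X_n|\le Lh_n$ with $L=2C^3$. Consequently
$$|X_{n+1}^2-X_n^2|\le 2L\,h_nX_n+L^2h_n^2.$$
The right side is almost surely summable, so $X_n^2$ converges, and hence so does $X_n$. A positive limit would contradict (4.2), because $\sum_nh_n=\infty$. Thus $X_n\to0$ almost surely. Since $0\le X_n\le C^2$, dominated convergence gives $E[X_n]\to0$. $\square$

### 4.3 Multiple wavelengths and incident angles

*Proof of Theorem 4.1 for Problems (II) and (III).* The preceding proof used only that the cost of a sample is nonnegative and smooth near $K$. Let $\omega\in I$ be the wavelength or the angle. It suffices to show that $R$ and its $p$-derivatives are jointly continuous in $(p,\omega)$ near each $(p_0,\omega_0)\in K\times I$. Compactness then allows us to differentiate $\int_IR\,d\omega$ under the integral sign.

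Mark values at $\omega_0$ by a superscript $0$. In (3.2), write the trial and test functions as $e^{i(\tau-\tau^0)x_1}$ times elements of the fixed space $H^0$. This preserves their Fourier coefficients. The volume term then has coefficients that are jointly continuous in $(p,\omega)$, uniformly in $x$, together with all their $p$-derivatives.

The boundary term does not depend on $p$. Because $\eta_m$ and $\eta_m^0$ lie in the closed first quadrant,
$$|\eta_m-\eta_m^0|^2\le|\eta_m^2-(\eta_m^0)^2|\le o(1)\,(1+|m|)\qquad(\omega\to\omega_0),$$
uniformly in $m$. By the trace inequality, the boundary term is continuous in $\omega$ in the operator norm.

Finally, $g$, the phase $e^{-i\rho b}$ and the weights in (2.2) are continuous in $\omega$, and only finitely many weights are nonzero on $I$. Inverting the operator as in Section 3.1 and substituting into (2.2) gives the required joint continuity. $\square$
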